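# Distribution-Free Dynamic Content Caching using Hit Counters

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cache holds at most $M$ of $N$ equally sized dynamic contents. It pays a fixed cost per fetch and, on each hit, a cost proportional to the unobserved age-of-version of the copy. Known solutions assume independent Poisson requests and updates. We keep only the average rates and allow any traffic that does not react to the cache's decisions. We prove that the minimax average cost lies between $\Phi_M$ and $(1+1/s)\Phi_{M-s}$ for every integer $1\le s\le M$, where $\Phi$ is an explicit fractional knapsack value. The order $1/s$ cannot be improved. The upper bound is attained by expiring each copy after a number of hits rather than after a time. This policy costs at most $(1+1/s)(1+\sqrt3)/2$ times the optimal Poisson cost with $M-s$ slots, and the constant $(1+\sqrt3)/2$ is best possible. In contrast, the Whittle index policy has infinite worst-case cost for generic rates. Finally, suppose that the rates are unknown and that the number of updates between consecutive requests is bounded. Over $T$ requests, we match the same guarantee on $S$ unknown segments up to an additive $\tilde O(S^{1/3}(MT)^{2/3})$. This order is necessary already for $N=M$.

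## I. Introduction

Social networks and news platforms deliver posts, comment threads and live pages through caches placed near their users. These contents keep changing at the central server. On each request, a cache must either pay for a fresh copy or serve one that may be outdated. The standard measure of staleness here is the *age-of-version* (AoV) [2], the number of updates that a copy has missed.

Koley and Singh [1] model this trade-off under a hard capacity constraint as a restless multi-armed bandit and derive a Whittle index policy. Their analysis rests on independent Poisson requests and updates, under which a copy of age $\tau$ has mean AoV $\lambda\tau$. In the motivating applications, however, a post tends to change just when many users are reading it. Dropping the Poisson model raises three difficulties:

1) *Hidden updates:* Elapsed time no longer predicts the AoV, and the cache does not observe the ageing costs that it pays.
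2) *Hard capacity:* Requests for different contents may be synchronized, so the traffic no longer averages out the occupancy.
3) *Unknown rates:* Popularities and update rates drift, and updates are revealed only by fetches.

Our approach is to charge the ageing cost to updates instead of requests. The cost of an update is proportional to the number of hits that the current copy has yet to serve. A randomized hit counter gives this number the same distribution at all times, whatever the traffic. The same can be arranged jointly for all contents under the hard constraint.

### A. Related Work

Abolhassani et al. [2] introduce AoV caching with a probabilistic capacity constraint. Later works treat push and pull updates [3], hard capacity [1] and waiting costs [4], all for Poisson traffic. SwiftCache [5] derives the optimal timers for Poisson requests under an average capacity constraint. It studies unknown rates and other request processes by simulation. General near-optimality results for Whittle's relaxation [6], such as [7], [8], require independent Markovian arms.

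For static contents, no-regret caching achieves regret of order $\sqrt{MT}$ on arbitrary request sequences [9], [10]. Kolobov et al. [11] learn proactive refresh rates under a bandwidth budget, with regret $O(T^{2/3})$, using extra probes. Their model has no request sequence and no storage constraint. We are not aware of an earlier minimax result for AoV caching.

Several of our tools are known. HTTP hit-metering allows a limit on the number of uses of a cached copy [12]. A cyclic counter stays uniform under any demand, like the inventory position under batch ordering [13]. Truncated product laws are classical in loss systems [14]. Aminian et al. [15] use them in online allocation, starting from a simulated state whose law is preserved under every arrival order. Lemma 2 applies this principle to countdown counters. Our learning algorithm uses the Prod update [16] with weight sharing and projection [17]. Its estimator is bounded through Lorden's inequality, proved as in [18].

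### B. Our Contribution

1) We give a counter policy whose expected cost on every fixed trace is bounded in terms of the request and update totals alone (Theorem 3). We identify two least favourable traffic models. This determines the minimax cost exactly for $N\le M$, and within $3c_f/\sqrt M$ per request in general, where $c_f$ is the fetching cost (Theorem 4). The order of this gap is tight (Theorem 9).
2) We show that the worst-case price of dropping the Poisson assumption is the factor $(1+\sqrt3)/2\approx1.366$, exactly for $N\le M$ and up to the preceding gap otherwise (Theorem 7). The policy of [1] has infinite worst-case cost if the update rates are positive and one content has the largest index (Theorem 8).
3) For bounded update bursts, we track unknown and changing rates using only the version numbers of copies fetched on request (Theorem 6). For $N=M$ and unit costs, the regret is optimal up to a logarithmic factor (Theorem 10).

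## II. System Model

We use the system of [1]. A central server hosts $N$ contents of equal size. A base station (BS) serves requests through a cache with $M\ge1$ slots, which is initially empty.

*Content and request dynamics:* A *trace* is an ordered, locally finite list of time-stamped events, each a request for a content or an update of a content. Let $R_n(t)$ and $U_n(t)$ count the requests and updates of Content $n$ up to time $t$. For a finite trace, $R_n$ and $U_n$ denote the totals. A *source* is a probability law on traces. Given $r_n>0$ and $\lambda_n\ge0$, let $\mathcal P(r,\lambda)$ be the set of all sources with
$$\mathbb E R_n(t)/t\to r_n,\qquad \mathbb E U_n(t)/t\to\lambda_n\qquad\text{for all }n .$$
Write $\beta=\sum_n r_n$. The source $P_0$ of [1] consists of independent Poisson processes with these rates.

*Content fetching and ageing costs:* A request may be served from the cache, if a copy is present. We call this a *hit*. It costs $c_a>0$ times the AoV of the copy. Otherwise the BS fetches and serves the latest version at cost $c_f>0$, and drops any older copy. It then keeps at most $M$ of the copies at hand. Fetches occur only on request.

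*Policies:* The BS sees the requests as they arrive and the version number of each copy that it fetches. It may randomize. Throughout, the trace is independent of this randomization and does not depend on the actions of the BS.

### A. The Minimax Content Fetching and Caching Problem

Let $J(\pi,P)=\limsup_{t\to\infty}t^{-1}\mathbb E[\text{cost up to }t]$ for a policy $\pi$ and a source $P$. We study
$$V_M=\inf_\pi\ \sup_{P\in\mathcal P(r,\lambda)}J(\pi,P).$$
The optimal cost in the problem of [1] is $J^0_M=\inf_\pi J(\pi,P_0)$.

*Discussion:* We will express $V_M$ through a finite-dimensional problem. Its variable $x_n$ is the fraction of requests for Content $n$ that cause a fetch. Define
$$\varphi(x)=\sum_{i\ge1}(1-ix)^+,\qquad X_m=\Big\{x\in(0,1]^N:\ \sum_n(1-x_n)\le m\Big\},$$
$$\Phi_m(r,\lambda)=\inf_{x\in X_m}\ \sum_n\big[c_fr_nx_n+c_a\lambda_n\varphi(x_n)\big].\tag{1}$$
We write $\Phi_m$ when the rates are clear. For a finite trace we also evaluate (1) at the totals $(R,U)$.

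## III. Single Content Problem

First consider a content that has a slot of its own. A *profile* is a finitely supported probability vector $\mu(0)\ge\mu(1)\ge\cdots$. Let $z(\mu)$ be its mean. The BS keeps a counter $q$, the number of hits that the current copy may still serve. On each request it applies the *counter rule*:
$$q\leftarrow\begin{cases}q-1,&\text{if }q>0,\\ i\ \text{ with probability }\ \dfrac{\mu(i)-\mu(i+1)}{\mu(0)},\ \ i\ge0,&\text{if }q=0.\end{cases}\tag{2}$$

**Lemma 1.**

(a) *If $q$ has law $\mu$, it has law $\mu$ after (2).*

(b) *For $x\in(0,1]$, $\mu^x(i)=\min\{x,(1-ix)^+\}$ is a profile with $\mu^x(0)=x$ and mean $\varphi(x)$.*

(c) *The function $\varphi$ is nonincreasing and is linear on each interval $[\frac1{j+1},\frac1j]$. Moreover, $\varphi(1/j)=(j-1)/2$ and*
$$\varphi(x)=\max_{j\in\{0,1,\dots\}}\Big[j-\frac{j(j+1)}2x\Big]\le\frac1{2x}.\tag{3}$$

(d) *For $a,b\ge0$, $\inf_{0<x\le1}[ax+b\varphi(x)]\le\sqrt{2ab}$.*

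*Proof:* (a) The new value equals $i$ with probability $\mu(i+1)+(\mu(i)-\mu(i+1))=\mu(i)$.

(b) Under $\mu^x$, the probability of $\{q\ge i\}$ is $(1-ix)^+$.

(c) The bracket in (3) is the $j$th partial sum of the decreasing sequence $1-ix$. On $[\frac1{j+1},\frac1j]$ it is the largest partial sum. Also, $\varphi(x)\le\int_0^\infty(1-ux)^+du=1/(2x)$.

(d) For $a,b>0$, take $x=\min\{1,\sqrt{b/(2a)}\}$. If $a=0$ take $x=1$, and if $b=0$ let $x\to0$. ∎

*Remark 1:* By (c), problem (1) is a fractional knapsack. Allowing a $j$th hit per copy of Content $n$ uses $1/(j(j+1))$ slots and saves
$$W_n(j)=c_fr_n-c_a\lambda_n\,j(j+1)/2$$
per slot. Hence (1) is solved by accepting the positive indices $W_n(j)$ in decreasing order until $m$ slots are used.

### A. Counter Policy for the Multi-content Problem

Fix profiles $\mu_1,\dots,\mu_N$. Let $\Omega$ be the set of counter vectors with at most $M$ positive entries. Let $\bar\mu$ be the product law $\mu_1\otimes\dots\otimes\mu_N$ conditioned on $\Omega$, and let $\bar\mu_n$ be its $n$th marginal.

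---
**Algorithm 1** Counter-based caching

1. Draw $(q_1,\dots,q_N)$ from $\bar\mu$. The cache itself starts empty.
2. On each request, say for Content $n$:
   - Fetch the content if $q_n=0$ or if this is its first request. Otherwise serve the cached copy.
   - If $q_n=0$ and $M$ counters are positive, leave $q_n=0$. Otherwise apply (2) with $\mu_n$.
   - Keep the copy if and only if the new value of $q_n$ is positive.

---

The counter vector never leaves $\Omega$, so the capacity constraint always holds.

Call a pair $(m,\alpha)$ *admissible* in either of two cases:

- $m=M-s$ and $\alpha=1+1/s$ for an integer $1\le s\le M$, the number of *spare slots*;
- $N\le M$, $m=M$ and $\alpha=1$.

**Lemma 2.** *On every fixed trace, the counter vector has law $\bar\mu$ at all times. Each $\bar\mu_n$ is a profile with $z(\bar\mu_n)\le z(\mu_n)$. If $(m,\alpha)$ is admissible and $\sum_n(1-\mu_n(0))\le m$, then $\bar\mu_n(0)\le\alpha\mu_n(0)$ for all $n$.*

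*Proof:* Suppose that the vector has law $\bar\mu$ before a request for Content $n$, and condition on the other counters. If $M$ of them are positive, then $q_n=0$ before and after the request. Otherwise $q_n$ has conditional law $\mu_n$ and moves by (2), which preserves $\mu_n$. The first claim follows by induction. The same conditioning shows that $\bar\mu_n$ is a mixture of $\mu_n$ and the point mass at $0$. This gives the second claim.

If $N\le M$, then $\bar\mu_n=\mu_n$. It remains to treat $m=M-s$. Under the unconditioned product law, let $Z$ be the number of positive counters other than $q_n$. Then
$$\bar\mu_n(0)=\mu_n(0)\frac{\mathbb P(Z\le M)}{\mathbb P(\Omega)}\le\mu_n(0)\Big(1+\frac{\mathbb P(Z=M)}{\mathbb P(Z\le M-1)}\Big).$$
By Darroch's theorem [19], a sum of independent Bernoulli variables is unimodal, with a mode at the floor or the ceiling of its mean. Since $\mathbb EZ\le M-s$, the probabilities $\mathbb P(Z=i)$ are nonincreasing for $i\ge M-s$. Hence $\mathbb P(Z\le M-1)\ge s\,\mathbb P(Z=M)$. ∎

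**Theorem 3.** *Let $(m,\alpha)$ be admissible and $x\in X_m$. On every fixed finite trace, Algorithm 1 with profiles $\mu^{x_n}$ has expected cost at most*
$$\sum_n\big[\alpha c_fR_nx_n+c_aU_n\varphi(x_n)\big]+c_fM .$$

*Proof:* A request for Content $n$ finds $q_n=0$ with probability $\bar\mu_n(0)\le\alpha x_n$. Every other fetch is the first request for a content whose initial counter is positive. There are at most $M$ such contents.

An update of Content $n$ adds $c_a$ to the cost of each hit on $n$ between this update and the next fetch of $n$. The number of these hits is at most the value of $q_n$ at the time of the update. By Lemmas 1 and 2, its mean is at most $\varphi(x_n)$. Summing over all events proves the bound. ∎

### B. Minimax Optimality

Put $\kappa_n=\lambda_n/r_n$. Each of the following sources lies in $\mathcal P(r,\lambda)$ and keeps one half of the Poisson model.

- $P_1$ (*interaction-driven updates*): Requests are independent Poisson processes. Just after each request for Content $n$ is served, that content receives a batch of updates. Its batch sizes are i.i.d. with mean $\kappa_n$ and independent of everything else.
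- $P_2$ (*polling*): Updates are independent Poisson processes. Content $n$ is requested with period $1/r_n$ and an independent uniform phase.

**Theorem 4.** *For every admissible $(m,\alpha)$ and $i\in\{1,2\}$,*
$$\Phi_M\ \le\ \inf_\pi J(\pi,P_i)\ \le\ V_M\ \le\ \alpha\,\Phi_m .$$
*In particular, $V_M=\Phi_M$ if $N\le M$, and in all cases $0\le V_M-\Phi_M\le 3c_f\beta/\sqrt M$.*

*Proof:* (a) *Upper bound.* Apply Theorem 3 to the trace up to time $t$, take expectations, divide by $t$ and let $t\to\infty$. Then optimize over $x$.

(b) *Ageing cost of an arbitrary policy.* Fix a policy, a horizon $t$ and one of the two sources. Let $F_n$ be the number of fetches of Content $n$, and put $x_n=\mathbb EF_n/(r_nt)\in(0,1]$. Let $u_l$ be the number of updates of $n$ between its $l$th and $(l+1)$th requests. Let $Q_l$ be the number of later requests, up to time $t$, served by the same copy as the $l$th. The ageing cost of $n$ is $c_a\sum_lu_lQ_l$.

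Deleting these $u_l$ updates changes nothing that the BS sees before it next decides to fetch $n$. By then $Q_l$ is determined. Thus, given the requests, $Q_l$ is independent of $u_l$, which has mean $\kappa_n$. A copy that serves $\sigma$ requests, including the one at which it is fetched, contributes $\binom\sigma2$ to $\sum_lQ_l$. Therefore
$$\mathbb E[\text{cost of }n]=\mathbb E\sum_{\text{copies of }n}\Big[c_f+c_a\kappa_n\binom\sigma2\Big].\tag{4}$$
For every integer $j$, the inequality $(\sigma-j)(\sigma-j-1)\ge0$ reads $\binom\sigma2\ge j\sigma-j(j+1)/2$. There are $F_n$ copies, and their values of $\sigma$ add up to $R_n(t)$. Taking expectations and maximizing over $j$ as in (3) gives
$$\mathbb E[\text{cost of }n]\ge t\,[c_fr_nx_n+c_a\lambda_n\varphi(x_n)].$$

(c) *Occupancy.* Let $O_n$ be the time that Content $n$ spends in the cache up to $t$. The expected number of hits on $n$ equals $r_nt(1-x_n)$, and it is at most $r_n\mathbb EO_n$. Under $P_1$, this holds because requests for $n$ arrive at rate $r_n$ regardless of the past. Under $P_2$, it holds because $n$ is cached during the whole period preceding each hit. Since $\sum_nO_n\le Mt$, we obtain $x\in X_M$. By (b), the expected cost is at least $t\Phi_M$.

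(d) *Additive gap.* If $x\in X_M$, then the vector with entries $x_n+\frac sM(1-x_n)$ lies in $X_{M-s}$. Hence $\Phi_{M-s}\le\Phi_M+c_f\beta s/M$. Taking $x\equiv1$ shows that $\Phi_{M-s}\le c_f\beta$. So $V_M\le\Phi_M+c_f\beta(s/M+1/s)$, and we choose $s=\lceil\sqrt M\rceil$. ∎

*Remark 2:* The lower bound holds even when the BS knows the source. Step (b) remains valid when the BS also knows all requests in advance. Under $P_2$, so does step (c). Perfect request forecasts therefore cannot bring the worst-case cost below $\Phi_M$.

### C. Counter Policy for Unknown and Changing Rates

To learn the profiles, the BS must estimate its ageing cost. Updates that follow the last fetch of a content are not observed, although they may be costly. The next lemma shows that reweighting the observed updates compensates for them exactly, with weights at most $2$.

**Lemma 5.** *Run Algorithm 1 on a fixed finite trace. From the requests and the version numbers of its fetches, the BS can compute numbers $\hat U_n$ such that*
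$$0\le\hat U_n\le2U_n,\qquad \mathbb E\hat U_n\le U_n,\qquad \mathbb E[\text{ageing cost of }n]=c_a\,z(\bar\mu_n)\,\mathbb E\hat U_n .$$

*Proof:* See Appendix A. ∎

Call a trace *$L$-bounded* if each content has at most $L$ updates between any two consecutive requests of the aggregate request stream.

**Theorem 6.** *Let $(m,\alpha)$ be admissible, and let integers $T,S,L\ge1$ be given. Put $A=1+2c_aL/c_f$ and $\Lambda=1+\ln(NT)$. There is a policy with the following property. Take any fixed $L$-bounded trace with at most $T$ requests, and any partition of it into $S$ consecutive segments with totals $(R^{(i)},U^{(i)})$. Then*
$$\mathbb E[\text{cost}]\le\alpha\sum_{i=1}^S\Phi_m\big(R^{(i)},U^{(i)}\big)+90\,c_f\,(AS\Lambda)^{1/3}(MT)^{2/3}.$$

*Proof:* The policy restarts Algorithm 1 in blocks and adjusts the profiles multiplicatively, using Lemma 5. The construction and its analysis are in Appendix B. ∎

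*Remark 3:* The policy knows neither the rates nor the segment boundaries, and the catalogue size enters only through a logarithm. Without updates, $\Phi_m(R,0)$ is the miss cost of the best fixed set of $m$ contents, which is the benchmark of [9], [10].

## IV. Performance Analysis

### A. Comparison with the Poisson Model

**Theorem 7.** *Let $\gamma=(1+\sqrt3)/2$.*

(a) *For every integer $m\ge0$, $\Phi_m\le\gamma J^0_m$. Hence $V_M\le\alpha\gamma J^0_m$ for every admissible $(m,\alpha)$, and $V_M\le\gamma J^0_M+3c_f\beta/\sqrt M$.*

(b) *If $N\le M$ and $c_a\lambda_n=c_fr_n$ for all $n$, then $V_M=\gamma J^0_M$.*

(c) *For all $N$ and $M$, $V_M\le\frac{1+\sqrt5}2J^0_M$.*

*Proof:* The optimal Poisson cost under an average capacity constraint, found in [5], can be written as
$$\Psi_m=\inf_{x\in X_m}\sum_n\Big[c_fr_nx_n+c_a\lambda_n\frac{(1-x_n)^2}{2x_n}\Big].$$
We first verify that $J^0_m\ge\Psi_m$. Fix a policy with $m$ slots and a horizon $t$, and define $x_n$ as in the proof of Theorem 4. Step (c) of that proof gives $x\in X_m$.

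Let $Y(u)$ indicate that a request for $n$ arriving at time $u$ would be a hit. Let $\tau(u)$ be the time since the last fetch of $n$. Under $P_0$, the expected ageing cost of $n$ is $c_a\lambda_nr_n\mathbb E\int_0^tY\tau\,du$. Let $\ell_i$ be the amount of time with $Y=1$ between the $i$th fetch and the next one, or $t$. Then
$$\int_0^tY\tau\,du\ge\frac12\sum_{i\le F_n}\ell_i^2,\qquad \mathbb E\sum_{i\le F_n}\ell_i=(1-x_n)t,\qquad \mathbb EF_n=r_nx_nt .$$
By the Cauchy–Schwarz inequality, the expected ageing cost is at least $tc_a\lambda_n(1-x_n)^2/(2x_n)$. Thus $J^0_m\ge\Psi_m$.

(a) Given a point of $X_m$, replace each coordinate $x$ by $x'=\min\{1,\gamma x\}$. The new point lies in $X_m$, and each fetching term grows by a factor at most $\gamma$. It suffices to show that $\varphi(x')\le\gamma(1-x)^2/(2x)$. This is trivial if $x'=1$. Otherwise, by (3), it is equivalent to
$$j+\gamma\le\frac\gamma2\Big[\frac1x+(j^2+j+1)x\Big]\qquad\text{for all integers }j\ge0 .$$
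The right side is at least $\gamma\sqrt{j^2+j+1}$. Since $2\gamma^2-2\gamma-1=0$,
$$\gamma^2(j^2+j+1)-(j+\gamma)^2=(\gamma^2-1)\,j(j-1)\ge0 .$$
Hence $\Phi_m\le\gamma\Psi_m$. The remaining claims follow from Theorem 4.

(b) We have $x+\varphi(x)\ge1$, so $V_M=\Phi_M=c_f\beta$. Under $P_0$, refetch Content $n$ at the first request after its copy reaches age $\tau=(\sqrt3-1)/r_n$. By the renewal reward theorem, its cost rate is
$$\frac{c_f+c_a\lambda_nr_n\tau^2/2}{\tau+1/r_n}=(\sqrt3-1)\,c_fr_n=\frac{c_fr_n}{\gamma}.$$
Thus $\gamma J^0_M\le V_M$, and (a) gives equality.

(c) Fix $x\in X_M$. The polytope $\{y\in[0,1]^N:\sum_ny_n\le M\}$ has integral vertices. So there is a random set of at most $M$ contents that contains each $n$ with probability $1-x_n$. Give each chosen content its own slot and counter, and never cache the others.

Write $a_n=c_fr_nx_n$ and $b_n=c_a\lambda_n(1-x_n)^2/(2x_n)$. Theorem 3, applied to the chosen contents, and Lemma 1(d) give
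$$V_M\le\sum_n\Big[a_n+(1-x_n)\sqrt{2c_fr_nc_a\lambda_n}\Big]=\sum_n\big[a_n+2\sqrt{a_nb_n}\big].$$
For $\omega=(1+\sqrt5)/2$ we have $2\sqrt{ab}\le a/\omega+\omega b$ and $1+1/\omega=\omega$. Hence $V_M\le\omega\Psi_M$. ∎

The Whittle index policy has no such guarantee. We use three of its properties from [1, Theorems 2 and 5, Algorithm 1]:

- A cached copy of Content $n$ is served exactly when its age is at most a threshold $\tau_n^*\in(0,\infty)$.
- A requested content that is not cached has index $I_n$, and a cached copy of it has index at most $I_n$.
- A content is discarded only when the requested content is not cached, and it is then one of least index.

**Theorem 8.** *Suppose that all $\lambda_n>0$ and that $\max_nI_n$ is attained by a single content. Then the Whittle index policy $\pi_W$ of [1] satisfies $\sup_{P\in\mathcal P(r,\lambda)}J(\pi_W,P)=\infty$.*

*Proof:* Let Content $1$ have the largest index. Choose a period $t_0>2\tau_1^*$ with $r_1t_0$ an integer. In each period, place the events of each content in a fixed window of its own, shorter than $\tau_1^*$. Content $1$ has one request, then a Poisson number of updates with mean $\lambda_1t_0$, and then $r_1t_0-1$ further requests. The other contents have Poisson numbers of events with the required means.

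From the second period on, the first request for Content $1$ causes a fetch, and the copy is kept. The remaining requests of its window are hits. The average cost is therefore at least $c_a\lambda_1(r_1t_0-1)$. Let $t_0\to\infty$. ∎

### B. Effect of Spare Slots on the Minimax Cost

**Theorem 9.** *For an integer $s\ge1$, let $N=48s^2$, $M=24s^2+s$, $r_n=\beta/N$ and $c_a\lambda_n=c_fr_n/2$. Then*
$$V_M\ge\Big(1+\frac1{72s}\Big)\Phi_{M-s}\qquad\text{and}\qquad V_M-\Phi_M\ge\frac{c_f\beta}{20\sqrt M}.$$

*Proof:* See Appendix C. ∎

Thus no policy improves the order of either error term in Theorem 4.

### C. Effect of Hidden Updates on the Regret

When $N=M$, Theorem 6 applies with $\alpha=1$ and $m=M$. Without updates, this case is trivial, since each content needs only one fetch. Hidden updates alone force the exponent $2/3$.

**Theorem 10.** *Let $N=M$, $c_f=c_a=1$ and $T\ge64SM^2$. For every policy, there is a $1$-bounded trace with at most $T$ requests, partitioned into $S$ segments, on which*
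$$\mathbb E[\text{cost}]\ge\sum_{i=1}^S\Phi_M\big(R^{(i)},U^{(i)}\big)+\frac1{64}S^{1/3}(MT)^{2/3}.$$

*Proof:* See Appendix D. ∎

## V. Conclusion

We have determined the minimax cost of dynamic content caching when only the average rates are known. The answer is exact for $N\le M$, and it holds within a gap of optimal order under a binding capacity constraint. Hit counters attain it. Up to the same gap, they cost at most $(1+\sqrt3)/2$ times the Poisson optimum. On traces with bounded update bursts, they can be tuned online without any probing fetch.

The proofs assume equal content sizes, an ageing cost linear in the AoV, and traffic that does not react to the cache. Nonlinear ageing costs, reactive traffic and hierarchies of caches remain open.

## References

[1] A. Koley and C. Singh, "Dynamic content caching using restless multi-armed bandits" (also titled "Fresh caching of dynamic contents using restless multi-armed bandits"), arXiv:2404.12468, 2024.

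[2] B. Abolhassani, J. Tadrous, A. Eryilmaz, and E. Yeh, "Fresh caching for dynamic content," in *Proc. IEEE INFOCOM*, 2021.

[3] B. Abolhassani, J. Tadrous, A. Eryilmaz, and S. Yüksel, "Optimal push and pull-based edge caching for dynamic content," arXiv:2401.03613, 2024.

[4] A. Koley and C. Singh, "Dynamic content caching with waiting costs via restless multi-armed bandits," arXiv:2410.18627, 2024.

[5] B. Abolhassani, A. Eryilmaz, and T. Hou, "SwiftCache: Model-based learning for dynamic content caching in CDNs," arXiv:2402.17111, 2024.

[6] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[7] X. Zhang, Y. Hong, and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072, 2025.

[8] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132, 2026.

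[9] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," in *Proc. IEEE INFOCOM*, 2019.

[10] R. Bhattacharjee, S. Banerjee, and A. Sinha, "Fundamental limits on the regret of online network-caching," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, 2020.

[11] A. Kolobov, S. Bubeck, and J. Zimmert, "Online learning for active cache synchronization," in *Proc. ICML*, 2020.

[12] J. Mogul and P. Leach, "Simple hit-metering and usage-limiting for HTTP," RFC 2227, 1997.

[13] G. Hadley and T. M. Whitin, "A family of inventory models," *Management Science*, vol. 7, 1961.

[14] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[15] M. R. Aminian, R. Niazadeh, and P. Nuti, "Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation," arXiv:2603.21532, 2026.

[16] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, vol. 66, 2007.

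[17] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998; and "Tracking the best linear predictor," *J. Mach. Learn. Res.*, vol. 1, 2001.

[18] H. Carlsson and O. Nerman, "An alternative proof of Lorden's renewal inequality," *Adv. Appl. Probab.*, vol. 18, 1986.

[19] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, 1964.

## Appendix

### A. Proof of Lemma 5

Fix $n$, and write $\nu=\bar\mu_n$ and $z=z(\nu)$. If $z=0$, there are no hits on $n$, and we set $\hat U_n=0$. Assume that $z>0$.

*An auxiliary renewal process.* Since $\nu$ is a profile, there is a renewal process on the integers, started at $0$, whose steps exceed $i$ with probability $\nu(i)/\nu(0)$ for $i\ge0$. Let $h_l$ be the probability of a renewal at $l$, with $h_0=1$. For every integer $k$, put
$$\rho(k)=\sum_{0\le l<k}h_l,\qquad d(k)=\frac{\rho(k)}{\nu(0)}-k .$$
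Let $q$ and $q'$ be independent with law $\nu$. Decomposing according to the last renewal in $[0,l]$ gives $\sum_{i=0}^l\nu(i)h_{l-i}=\nu(0)$. Summing over $l<k$ yields $\mathbb E\rho(k-q)=\nu(0)k$ for $k\ge0$. Since $\rho$ is nondecreasing, we obtain
$$d(k)\ge0\quad\text{and}\quad\mathbb E\,d(k-q)=z\qquad(k\ge0).\tag{5}$$

The function $\rho$ is subadditive on all integers. For positive arguments, this is because any $k$ consecutive integers contain at most $\rho(k)$ renewals on average. If one argument is nonpositive, it follows from monotonicity. Hence $d(k)\le d(k+q'-q)+d(q-q')$. Taking expectations and applying (5) to each term gives
$$d(k)\le2z\qquad(k\ge0).\tag{6}$$
Finally, $d(k-q)=q-k$ when $q\ge k$. So (5) also gives
$$\mathbb E\big[d(k-q)\,\mathbf 1_{\{q<k\}}\big]=z-\mathbb E(q-k)^+=\mathbb E\min\{q,k\}.\tag{7}$$

*The estimator.* Number the requests for Content $n$ as $1,\dots,R_n$. For each fetch at a request $l'>1$, take the increase in the version number since the previous fetch, and multiply it by $d(R_n-l'+1)/z$. Let $\hat U_n$ be the sum of these products. By (5) and (6), $0\le\hat U_n\le2U_n$.

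Consider an update between requests $l$ and $l+1$, and put $k=R_n-l$. By Lemma 2, the counter $q$ at that time has law $\nu$. The update costs exactly $c_a\min\{q,k\}$. It is observed if and only if $q<k$, in which case it is observed at request $l+q+1$ and receives weight $d(k-q)/z$. By (7), its expected contribution to $\hat U_n$ is $\mathbb E\min\{q,k\}/z\le1$.

Updates before the first or after the last request for $n$ contribute neither to the cost nor to $\hat U_n$. Summing over the updates completes the proof. ∎

### B. Proof of Theorem 6

Scale the costs so that $c_f=1$, and put $\varepsilon=(AS\Lambda M^2/T)^{1/3}$. The claimed additive term is $90\varepsilon T$. If $\varepsilon\ge1$, it suffices to fetch on every request. Otherwise set
$$K=\lceil1/\varepsilon\rceil,\qquad H=\lceil M/\varepsilon\rceil,\qquad\eta=\frac{\varepsilon}{2AH},\qquad\delta=\frac1{NKT}.$$
Then $2\le K\le\min\{T,2/\varepsilon\}$ and $H\le2M/\varepsilon$.

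*1) The policy.* Consider weights $w_{n,j}$, for $1\le n\le N$ and $2\le j\le K$, in the set
$$\mathcal W=\Big\{w\ge0:\ \sum_jw_{n,j}\le1\ \text{ for all }n,\quad\sum_{n,j}w_{n,j}\big(1-\tfrac1j\big)\le m\Big\}.$$
Every $w\in\mathcal W$ has $\|w\|_1\le2M$. Given $w$, let $\mu_n$ mix the uniform laws on $\{0,\dots,j-1\}$ with weights $w_{n,j}$, placing the remaining mass at $0$. This is a profile, and
$$\mu_n(0)=1-\sum_jw_{n,j}\big(1-\tfrac1j\big),\qquad z(\mu_n)=\sum_jw_{n,j}\tfrac{j-1}2 .\tag{8}$$
Let $\mathrm{KL}(v\|w)=\sum[v\ln(v/w)-v+w]$, summed over all coordinates. Divide the requests into blocks of $H$, the last possibly shorter. Start with $\tilde w^1\equiv\delta$. In block $b$:

(a) Let $w^b$ minimize $\mathrm{KL}(w\|\tilde w^b)$ over $\mathcal W$.

(b) Run Algorithm 1 from an empty cache, with the profiles given by $w^b$ and fresh randomness.

(c) Compute $\hat U^b_n$ by Lemma 5, and set
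$$g^b_{n,j}=R^b_n\big(1-\tfrac1j\big)-c_a\hat U^b_n\tfrac{j-1}2,\qquad\tilde w^{b+1}_{n,j}=w^b_{n,j}(1+\eta g^b_{n,j})+\delta .$$

Here $R^b_n$ and $U^b_n$ count the events from the first to the last request of the block. Since $\hat U^b_n\le2U^b_n\le2LH$, we have $-c_aLHK\le g^b_{n,j}\le H$. Hence $|\eta g^b_{n,j}|\le1/2$.

Put $C_b=\sum_nR^b_n-\langle w^b,g^b\rangle$. By (8), $C_b=\sum_n[R^b_n\mu_n(0)+c_a\hat U^b_nz(\mu_n)]$. Condition on the earlier blocks. Bound the fetches as in Theorem 3, and the ageing cost by Lemmas 2 and 5. This gives
$$\mathbb E[\text{cost of block }b]\le\alpha\,\mathbb EC_b+M .\tag{9}$$

*2) Regret on an interval.* Fix $v\in\mathcal W$. The Pythagorean inequality for projection onto a convex set [17] states that $\mathrm{KL}(v\|w^b)\le\mathrm{KL}(v\|\tilde w^b)$. Using $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, we get
$$\mathrm{KL}(v\|w^{b+1})\le\mathrm{KL}(v\|w^b)-\eta\langle v-w^b,g^b\rangle+\eta^2\sum_{n,j}v_{n,j}(g^b_{n,j})^2+\frac1T .$$
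Moreover, $\tilde w^b\ge\delta$ and $\|\tilde w^b\|_1\le3M+1$. So for every $b$,
$$\mathrm{KL}(v\|w^b)\le2M\ln(NT^2)+3M+1\le5M\Lambda-1.$$
Summing over any interval $I$ of consecutive blocks yields
$$\sum_{b\in I}\langle v-w^b,g^b\rangle\le\frac{5M\Lambda}\eta+\eta\sum_{n,j}v_{n,j}\sum_{b\in I}(g^b_{n,j})^2 .\tag{10}$$

*3) The comparator.* Write $R_n=\sum_{b\in I}R^b_n$, $U_n=\sum_{b\in I}U^b_n$ and $T_I=\sum_nR_n$. Let $v$ maximize
$$G(v)=\sum_{n,j}v_{n,j}\Big[R_n\big(1-\tfrac1j\big)-c_aU_n\tfrac{j-1}2\Big]$$
over $\mathcal W$. This $v$ is deterministic. Since $\mathbb E\hat U^b_n\le U^b_n$, we have $\mathbb E\sum_{b\in I}\langle v,g^b\rangle\ge G(v)$.

Given $x\in X_m$, each $\max\{x_n,1/K\}$ is a convex combination of $1/j$ and $1/(j+1)$ for some $1\le j<K$. The coefficients of $1/2,\dots,1/K$ form a point of $\mathcal W$. By Lemma 1(c),
$$T_I-G(v)\le\Phi_m(R,U)+T_I/K .$$

Next suppose that $v_{n,j}>0$. Move this weight to $j-1$, or delete it if $j=2$. The result lies in $\mathcal W$, and $G$ changes by $v_{n,j}[c_aU_n/2-R_n/(j(j-1))]$. Optimality of $v$ therefore gives $c_aU_nj(j-1)\le2R_n$. Consequently
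$$\sum_{b\in I}(g^b_{n,j})^2\le\sum_{b\in I}\big[(R^b_n)^2+c_a^2(U^b_n)^2(j-1)^2\big]\le HR_n+2c_aLHR_n=AHR_n .$$
The last term of (10) is thus at most $\eta AHT_I=\varepsilon T_I/2$. Combining these bounds,
$$\mathbb E\sum_{b\in I}C_b\le\Phi_m(R,U)+\tfrac32\varepsilon T_I+\frac{5M\Lambda}\eta .\tag{11}$$

*4) Summing over segments.* The blocks contained in one segment form an interval, to which we apply (11). Their totals are at most those of the segment, and $\Phi_m$ is nondecreasing in the totals. At most $S-1$ blocks remain. For each of them, (10) with $v=0$ gives $C_b\le H+5M\Lambda/\eta$. Hence
$$\mathbb E\sum_bC_b\le\sum_i\Phi_m\big(R^{(i)},U^{(i)}\big)+\tfrac32\varepsilon T+SH+\frac{10SM\Lambda}\eta .$$
Recall that $\varepsilon T=AS\Lambda M^2/\varepsilon^2$ and $1/\eta\le4AM/\varepsilon^2$. The last two terms are therefore at most $2\varepsilon T$ and $40\varepsilon T$. The terms $M$ in (9) add up to at most $M(T/H+1)\le2\varepsilon T$. Since $\alpha\le2$, the total additive term is at most $(2\cdot43.5+2)\varepsilon T\le90\varepsilon T$. ∎

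### C. Proof of Theorem 9

Here $M-s=N/2$. Taking $x_n=1/2$ gives $\Phi_M\le\Phi_{M-s}\le\frac34c_f\beta$.

Consider any policy under $P_1$. We have $c_a\kappa_n=c_f/2$. For every integer $\sigma\ge1$,
$$1+\tfrac12\tbinom\sigma2\ge\sigma-\tfrac12\mathbf 1_{\{\sigma\ge2\}},$$
which for $\sigma\ge2$ is the inequality $(\sigma-2)(\sigma-3)\ge0$. By (4), the expected cost up to time $t$ is at least $c_f(\beta t-\frac12\mathbb E\Gamma)$, where $\Gamma$ counts the requests that are the first hit on their copy.

Let $Y\le M$ be the number of cached copies that have had no hit. Define
$$\Delta_i=\min\Big\{\frac14,\frac{M+1-i}{12s}\Big\}\quad(0\le i\le M+1),\qquad f(Y)=\sum_{i=1}^Y\Delta_i .$$
We bound the change of $\Gamma+f(Y)$ at a request.

With probability $Y/N$, the request is for one of these $Y$ contents. A hit then raises $\Gamma$ by one and lowers $Y$ by at least one. A fetch raises neither. In both cases the change is at most $1-\Delta_Y$.

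For any other request, $\Gamma$ is unchanged and $Y$ rises by at most one. The change is at most $\Delta_{Y+1}$, which is zero when $Y=M$.

With $e=Y/N-\frac12$, the expected change is therefore at most
$$\frac12-\frac{\Delta_Y-\Delta_{Y+1}}2+e\,(1-\Delta_Y-\Delta_{Y+1}).$$
The factor multiplying $e$ lies in $[\frac12,1]$. There are two cases:

- If $Y>M-3s$, then $\Delta_Y-\Delta_{Y+1}=1/(12s)$ and $e\le s/N=1/(48s)$.
- If $Y\le M-3s$, then $\Delta_Y-\Delta_{Y+1}=0$ and $e\le-2s/N=-1/(24s)$.

In both cases the expected change is at most $\frac12-\frac1{48s}$. Since $f\ge0$ and $f(0)=0$, we get $\mathbb E\Gamma\le(\frac12-\frac1{48s})\beta t$. Hence
$$V_M\ge c_f\beta\Big(\frac34+\frac1{96s}\Big).$$
Both claims follow, the second because $96s\le96\sqrt{M/24}\le20\sqrt M$. ∎

### D. Proof of Theorem 10

We construct a random trace on which the inequality holds on average. Put
$$T'=\lfloor T/S\rfloor,\qquad a=(T'/M^2)^{1/3}\ge4,\qquad\ell=\lceil32^{1/3}a\rceil\in[3a,4a],\qquad H=M\ell .$$

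*Requests.* A *round* consists of a run of $\ell$ requests for Content $1$, then a run of $\ell$ for Content $2$, and so on. Each segment has $B+1=\lfloor T'/H\rfloor$ rounds. Since $T'/H\ge Ma^2/4\ge4$, we have $B\ge T'/(2H)\ge Ma^2/8$. For each round of a segment except the first, the *window* of Content $n$ is the set of $H$ consecutive requests ending with its run in that round. So each content has $B$ disjoint windows in each segment.

*Updates.* Let $D=H\ell/2$ and $\theta=B/(B+D)$. Mark each pair (segment, content) independently with probability $\theta$. For a marked pair, choose one of its $B$ windows uniformly, and update the content once just before each request of that window. There are no other updates, so the trace is $1$-bounded.

*The benchmark.* Since $N=M$, problem (1) separates over the contents. An unmarked pair contributes $0$. A marked pair has at most $T'/M$ requests and exactly $H$ updates. By Lemma 1(d), it contributes at most $\sqrt{2T'\ell}$. This is at most $D/2$, because $M^2\ell^3\ge32T'$.

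*The cost.* Fix a pair with Content $n$. Condition on the choices for all other pairs and on the randomization of the policy. Let $F$ be the number of windows of this pair in which $n$ is fetched when the pair is unmarked. In that case, the requests for $n$ in the segment cost at least $F$.

Now suppose that the pair is marked and one of the other $B-F$ windows is chosen. The BS sees the same history as before until the end of that window, so it does not fetch $n$ there. It pays at least $\sum_{i=0}^{\ell-1}(H-i)\ge D$. The expected excess of this pair over its benchmark is therefore at least
$$(1-\theta)F+\theta\Big[\Big(1-\frac FB\Big)D-\frac D2\Big]=\frac{\theta D}2\ge\frac{\min\{B,D\}}4\ge\frac{Ma^2}{32}.$$

Summing over the $SM$ pairs gives $S(MT')^{2/3}/32$. Since $T'\ge T/(2S)$, this is at least $S^{1/3}(MT)^{2/3}/64$. Some realization of the trace attains this average. ∎
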